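# Unbalanced Weighting Push-SUM for Decentralized Optimization Faster than Exact Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Weighting Push-SUM protocol of Zhou et al. lets a network choose its column-stochastic weights freely. On a complete graph, uniform weights average exactly and turn SGD on this protocol into centralized minibatch SGD. We show that other weights can be faster by an unbounded factor, with a constant step size and no momentum buffer. Consider smooth strongly convex problems with condition number $Q$, and suppose the normalizing scalars of the protocol stay in $[\alpha,A]$. If $A/\alpha\le Q/4$, the best speed-up without noise or statistical diversity is $\Theta(\min\{A,1/\alpha\})$. A fixed matrix attains it after one set-up round, and no time-varying or state-dependent weights improve on it. In particular, $\sqrt Q$ nodes reach Nesterov's rate by weighting alone. We extend the upper bound to noisy gradients and diverse data. On quadratics the law changes abruptly once $A/\alpha$ exceeds $Q^{1+o(1)}$: two nodes with periodic weights then suffice for full acceleration.

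## I. Introduction

In decentralized optimization, nodes train a common model by alternating local gradient steps with weighted averaging. The Push-SUM protocol [2], [3] allows column-stochastic weights, and it corrects the resulting imbalance with one normalizing scalar per node. Zhou, Cheng, Xu and Chen [1] let the nodes choose these weights adaptively. They call SGD on their protocol `SGAP`, and they analyze it through a lower bound on the normalizing scalars.

One of their experiments raises a question that their theory does not address. On the complete graph, the original protocol averages exactly, so it has no consensus error and is unaffected by statistical diversity. Yet `SGAP` is more accurate there: 62.97% against 59.31% on CIFAR-10, and 56.10% against 51.28% on CIFAR-100 [1, Table I]. A smaller consensus error cannot be the reason. *Can a weighting method provably beat exact averaging, and by how much?*

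In this paper, we answer this question for smooth strongly convex problems with condition number $Q$. A node with normalizing scalar $a$ takes steps of size $\gamma/a$. Unbalanced weights therefore give the network several step sizes at once, and this can replace momentum. Our contributions are the following.

- We prove a lower bound for all weighting methods on all graphs. If the scalars stay in $[\alpha,A]$, the speed-up over exact averaging is $O(\min\{1/\alpha,\sqrt Q\})$. If $A/\alpha\le Q/4$, it is also $O(A)$.
- We give a *two-pool weighting* that matches these bounds. With $N$ nodes, unmodified `SGAP` needs $\tilde O(\sqrt Q+Q/N)$ rounds, plus explicit terms for noise and statistical diversity.
- We give an *overshoot weighting* that accelerates quadratics fully with $A=2$, even on two nodes. This shows that the exponent of $Q$ in the condition $A/\alpha\le Q/4$ is sharp.

## II. Related Work

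Analyses of decentralized SGD usually treat exact averaging as the benchmark to approach [3], [4], [7], and data-aware weights are designed to get closer to it [5], [6]. The advantage over centralized SGD in [9] concerns communication. Chen, Wang and Wang [10] ask whether decentralization can also save iterations. Our mechanism uses one common step size and works even when all local functions coincide. Liang et al. [8] introduced the *equilibrium skewness*, which for a fixed matrix is the ratio of the largest to the smallest limiting scalar. They showed that it can increase the complexity of non-convex optimization, whereas here it is the resource that produces the speed-up. Accelerated methods for directed graphs, such as [11], add momentum and tracking variables.

With exact averaging, the remaining ways to accelerate are the step size and momentum. The silver step-size schedule needs $O(Q^{0.787}\log(1/\epsilon))$ iterations [12], and its exponent is optimal among predetermined schedules [13], [14]. Heavy-ball momentum, which the algorithm `MSGAP` of [1] uses, does not accelerate on smooth strongly convex functions [15].

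Our proofs build on classical ideas. The two-pool weighting imitates Nesterov's method [16] in linear-coupling form [17], and we adapt its Lyapunov argument. Momentum is viewed as mixing between two variables in [18], and as a side effect of asynchrony in [19]. The overshoot weighting uses Chebyshev-type steps as in [20]. The lower bound combines the polynomial method [21] with a time-varying inequality of Friedland–Karlin type [22]. We know of no earlier result that obtains acceleration from Push-SUM weights or bounds it by the normalizing scalars.

## III. Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. Logarithms are natural, and $\tilde O$ hides logarithmic factors.

### A. Network Settings

The network has $N\ge2$ nodes.

**Definition 1.** *A weighting method produces nonnegative column-stochastic matrices $W^{(t)}=[w_{i,j}^{(t)}]$, $t\ge1$. They may depend on the iterates and on random choices. The normalizing scalars are $a^{(0)}=\mathbf 1$ and $a^{(t)}=W^{(t)}a^{(t-1)}$, and they are required to be positive.*

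Thus $\sum_ia_i^{(t)}=N$. Our lower bound allows any pattern of zero weights. Each of our upper bounds uses finitely many matrices with positive entries, so it satisfies [1, Definition 1] on the complete graph.

### B. Optimization Settings

**Problem 1.** *Minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, where node $i$ has stochastic gradients of $f_i$.*

**Assumption 1.** *The function $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$ and $Q=L/\mu\ge2$.*

**Assumption 2.** *For all $x$, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\kappa^2$. Given the past, the stochastic gradients are unbiased, independent across nodes, and have variance at most $\sigma^2$.*

As in [1], $\kappa^2$ measures statistical diversity. We call a problem *exact* if $\sigma=\kappa=0$.

## IV. Methodology

### A. SGD with Adaptive Weighting Push-SUM

All nodes start at the same point $x^{(0)}$. With a constant step size $\gamma$, `SGAP` [1, Algorithm 2] iterates
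$$x_i^{(t)}=\sum_jw_{i,j}^{(t)}\big(x_j^{(t-1)}-\gamma g_j^{(t-1)}\big),\qquad y_i^{(t)}=x_i^{(t)}/a_i^{(t)},$$
where $g_j^{(t)}$ is a stochastic gradient of $f_j$ at $y_j^{(t)}$. Its output after $T$ rounds is $\bar x^{(T)}=\frac1N\sum_ix_i^{(T)}$. In terms of the corrected parameters,
$$y_i^{(t)}=\sum_j\frac{w_{i,j}^{(t)}a_j^{(t-1)}}{a_i^{(t)}}\Big(y_j^{(t-1)}-\frac{\gamma}{a_j^{(t-1)}}\,g_j^{(t-1)}\Big).\tag{1}$$
This is a convex combination of gradient steps of different sizes. We leave the algorithm unchanged and choose only $\gamma$ and the weights.

For a positive vector $a$ with sum $N$, the matrix $a\mathbf 1^\top/N$ puts all nodes in consensus and sets the scalars to $a$. We call this matrix a *reset to $a$*. Exact averaging is a reset to $\mathbf 1$.

### B. Two-Pool Weighting Method

Fix a real $s\ge16$ and an integer $k\ge1$ with $ks\le N$. Put
$$\theta=1/s,\qquad\gamma=s/(8L).$$
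At each time $t\ge1$, divide the nodes into three roles. A node's role determines its scalar $a_j^{(t)}$ and a share $p_j^{(t)}$.

| Role | Number of nodes | Scalar | Share |
|---|---|---|---|
| fast anchors $\mathcal F$ | $k$ | $N/(2k)$ | $\theta/2$ |
| probes | $N-2k$ | $\theta/4$ | $5\theta/2$ |
| slow anchors $\mathcal S$ | $k$ | $\big(2N-(N-2k)\theta\big)/(4k)$ | $p_{\mathcal S}$ |

The fast anchors form one pool and the other nodes form the second. The scalars of each pool sum to $N/2$. Define $p_{\mathcal S}$ by the balance equation $\sum_jp_ja_j=N/2$. Since $k\le\theta N$,
$$1-p_{\mathcal S}=\frac{\theta\big(2k+\frac52\theta(N-2k)\big)}{2N-(N-2k)\theta}\in(0,\theta].$$
Let $W^{(1)}$ be the reset to $a^{(1)}$. For $t\ge2$, set
$$w_{i,j}^{(t)}=\frac{2a_i^{(t)}}N\times\begin{cases}1-p_j^{(t-1)}&\text{if } i\in\mathcal F^{(t)},\\ p_j^{(t-1)}&\text{otherwise.}\end{cases}\tag{2}$$
This matrix is positive and column stochastic. By the balance equation, it maps $a^{(t-1)}$ to $a^{(t)}$.

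Roles are assigned uniformly at random, independently in each round, for example from a shared seed. If $\kappa=0$, the roles may instead be fixed. Then (2) is a single matrix of rank two.

### C. Overshoot Weighting Method

Let $\gamma=1/L$ and fix an odd integer $m\ge3$. Call $\lfloor N/2\rfloor$ of the nodes *light* and the others *heavy*. Put $\omega=\lfloor N/2\rfloor/N\in[1/3,1/2]$.

For odd $n\ge3$, define a list $b_1\le\dots\le b_{mn}\le1$ as follows. Its first $m$ entries equal $n^{-2m/(m-1)}$. They are followed by the numbers
$$\lambda_l=\sin^2(l\pi/n),\qquad l=1,\dots,(n-1)/2,$$
each repeated $2m$ times. Put $B_j=(1-\omega b_j)/(1-\omega)\in[1,2]$.

An *$n$-epoch* starts in consensus with all scalars equal to one. It has $mn+1$ rounds:

1. The first round resets the light scalars to $b_1$ and the heavy scalars to $B_1$.
2. For $j=1,\dots,mn-1$, each light node gives weight one to itself. Each heavy node gives weight $B_{j+1}/B_j$ to itself and divides the rest equally among the light nodes. The scalars become $b_{j+1}$ and $B_{j+1}$.
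3. The last round resets the scalars to $\mathbf 1$.

One *period* consists of the $n$-epochs for $n=3,9,\dots,3^J$, where $J$ is the least integer with $3^J\ge\sqrt Q$.

To make all weights positive, replace $W^{(t)}$ by
$$(1-\varepsilon)W^{(t)}+\varepsilon\,a^{(t)}\mathbf 1^\top/N\tag{3}$$
for a sufficiently small $\varepsilon>0$. This changes neither the scalars nor the resets.

## V. Theoretical Analysis

### A. Limits of the Protocol

Consider an exact problem with $f(x)=\frac12x^\top Hx$, and fix the weights used in a run. Define polynomials by $q_i^{(0)}=1$ and
$$q_i^{(t)}(h)=\sum_j\frac{w_{i,j}^{(t)}a_j^{(t-1)}}{a_i^{(t)}}\Big(1-\frac{\gamma h}{a_j^{(t-1)}}\Big)q_j^{(t-1)}(h),\qquad P=\frac1N\sum_ia_i^{(T)}q_i^{(T)}.\tag{4}$$
By (1), $\bar x^{(T)}=P(H)x^{(0)}$, with $\deg P\le T$ and $P(0)=1$. This holds however the weights were chosen.

The main idea is to evaluate $P$ at a negative curvature. Large scalars force $P$ to be large there, and this prevents it from being small on $[\mu,L]$.

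**Lemma 1.** *If all scalars are at least $\alpha$ and $h<\alpha/\gamma$, then $P(h)\ge(1-\gamma h/\alpha)^{\alpha T}$. In particular,*
$$P(-\alpha/\gamma)\ge2^{\alpha T},\qquad\text{and}\qquad P(\mu)\ge4^{-\gamma\mu T}\ \text{ if }\gamma\mu\le\alpha/2.$$

*Proof.* All factors $1-\gamma h/a_j^{(t)}$ are positive, so all $q_i^{(t)}(h)$ are positive. Let $\Phi_t=\sum_ia_i^{(t)}\log q_i^{(t)}(h)$. Then
$$\Phi_t-\Phi_{t-1}\overset{(a)}\ge\sum_ja_j^{(t-1)}\log\Big(1-\frac{\gamma h}{a_j^{(t-1)}}\Big)\overset{(b)}\ge N\alpha\log\Big(1-\frac{\gamma h}\alpha\Big).$$
(a): Apply concavity of the logarithm to (4), and use $\sum_iw_{i,j}^{(t)}=1$.

(b): The derivative of $a\mapsto a\log(1-\gamma h/a)$ is $r-1-\log r\ge0$, where $r=(1-\gamma h/a)^{-1}$.

Concavity also gives $\log P(h)\ge\Phi_T/N$, which proves the first claim. The last claim uses $1-r\ge4^{-r}$ for $r\in[0,1/2]$. ∎

**Lemma 2.** *For every $\xi\le0$ and $T\ge1$, there are a diagonal matrix $H$ with entries in $[\mu,L]$ and a unit vector $x^{(0)}\in\mathbb R^{T+1}$ such that every polynomial $P$ of degree at most $T$ satisfies*
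$$\|P(H)x^{(0)}\|\ge|P(\xi)|\exp\Big(-T\sqrt{8(\mu-\xi)/L}\Big).$$

*Proof.* Let $h_l=\frac{L+\mu}2-\frac{L-\mu}2\cos\frac{l\pi}T$ for $0\le l\le T$, and let $\ell_l$ be the Lagrange basis for these points. The sign of $\ell_l(\xi)$ is $(-1)^l$. The shifted Chebyshev polynomial of degree $T$ equals $(-1)^l$ at $h_l$. Interpolating it gives
$$C:=\sum_l|\ell_l(\xi)|=\cosh(T\tau)\le e^{T\tau},\qquad\cosh\tau=1+\frac{2(\mu-\xi)}{L-\mu},\quad\tau>0.$$
Since $\cosh\tau\ge1+\tau^2/2$ and $Q\ge2$, we have $\tau^2\le8(\mu-\xi)/L$.

Take $H=\operatorname{diag}(h_l)$, and let $x^{(0)}$ have coordinates $(|\ell_l(\xi)|/C)^{1/2}$. By Cauchy–Schwarz,
$$|P(\xi)|\le\sum_l|\ell_l(\xi)|\,|P(h_l)|\le C\,\|P(H)x^{(0)}\|.\qquad∎$$

**Theorem 1.** *Fix $\gamma>0$, $T\ge1$ and $0<\alpha\le1\le A$. Suppose that either*

*(a) $S=\min\{1/\alpha,\sqrt Q\}$, or*

*(b) $S=A$ and $A/\alpha\le Q/4$.*

*Then there are an exact quadratic problem and a point $x^{(0)}\ne x^*$ such that every sequence of weights with scalars in $[\alpha,A]$ gives*
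$$\|\bar x^{(T)}-x^*\|\ge e^{-45ST/Q}\,\|x^{(0)}-x^*\|.$$

*Proof.* (a) There are three cases.

*Case 1: $\alpha<8/\sqrt Q$.* Then $S\ge\sqrt Q/8$. Apply Lemma 2 with $\xi=0$, and use $\sqrt{8/Q}\le23S/Q$.

*Case 2: $\alpha\ge8/\sqrt Q$ and $\gamma L\ge32/\alpha$.* For $\xi=-\alpha/\gamma$,
$$\frac{8(\mu-\xi)}L=\frac8Q+\frac{8\alpha}{\gamma L}\le\frac38\alpha^2<(\alpha\log2)^2.$$
Lemmas 1 and 2 give $\|P(H)x^{(0)}\|\ge1$.

*Case 3: $\alpha\ge8/\sqrt Q$ and $\gamma L<32/\alpha$.* Now $S=1/\alpha$ and $\gamma\mu<32S/Q\le\alpha/2$. Take $d=1$ and $H=\mu$. Lemma 1 gives $P(\mu)\ge4^{-32ST/Q}\ge e^{-45ST/Q}$.

(b) If $\gamma L\ge2A$, take $d=1$ and $H=L$. Every factor $1-\gamma L/a_j^{(t)}$ is at most $-1$. Induction in (4) gives $(-1)^tq_i^{(t)}(L)\ge1$, so $|P(L)|\ge1$.

Otherwise $\gamma\mu<2A/Q\le\alpha/2$. Take $H=\mu$, and Lemma 1 gives $P(\mu)\ge4^{-2AT/Q}$. ∎

**Comparison with the Analysis of Adaptive Weighting Push-SUM**

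The consensus bound of [1] improves as the lower bound on the scalars grows. Theorem 1 shows that the same lower bound limits the optimization speed. On the complete graph, weights of at least $\delta$ give $a_i^{(t)}\ge N\delta$, so the speed-up is $O(1/(N\delta))$.

Doubly stochastic weights have $\alpha=1$ and gain at most a constant factor. This includes the Moreau weights of [1] on the complete graph, which are symmetric. Hence the mechanism studied here does not explain the experiment that suggested our question.

### B. Optimization Performance of Two-Pool Weighting

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $16\le s\le\sqrt Q$, and $ks\le N$. Put $R_0^2=\|x^{(0)}-x^*\|^2+\sigma^2/(NL^2)$. For all $T\ge1$, `SGAP` with two-pool weighting satisfies*
$$\mathbb E\max_i\|y_i^{(T)}-x^*\|^2\le s^4R_0^2\,e^{-sT/(32Q)}+\frac{10s\sigma^2}{\mu LN}+\frac{2s^3k(\sigma^2+\kappa^2)}{\mu LN^2}.$$

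The proof is in Appendix A. The bound also holds for $\bar x^{(T)}$, which is a convex combination of the $y_i^{(T)}$.

**Corollary 1.** *Under Assumptions 1 and 2, `SGAP` with a suitable constant step size and suitable weights reaches $\mathbb E\|\bar x^{(T)}-x^*\|^2\le\epsilon$ after*
$$T=\tilde O\left(\sqrt Q+\frac QN+\frac{\sigma^2}{\mu^2N\epsilon}+\Big(\frac{Q^2(\sigma^2+\kappa^2)}{\mu^2N^2\epsilon}\Big)^{1/3}\right)$$
*rounds. If $\sigma>0$ and $N\ge Q(1+\kappa^2/\sigma^2)$, this is $\tilde O\big(\sqrt Q+\sigma^2/(\mu^2N\epsilon)\big)$.*

*Proof.* Take $k=1$ and
$$s=\min\Big\{\sqrt Q,\ N,\ \frac{\epsilon\mu LN}{30\sigma^2},\ \Big(\frac{\epsilon\mu LN^2}{6(\sigma^2+\kappa^2)}\Big)^{1/3}\Big\}.$$
If $s\ge16$, Theorem 2 gives $T=\tilde O(Q/s)$. If $s<16$, use exact averaging. Minibatch SGD needs $\tilde O(Q+\sigma^2/(\mu^2N\epsilon))$ rounds [23], and $Q<16Q/s$.

For the last claim, let $X=\sigma^2/(\mu^2N\epsilon)$. The fourth term is then at most $(QX)^{1/3}\le\sqrt Q+X$. ∎

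**Comparison with Algorithms Based on Exact Averaging**

Exact averaging needs order $Q$ rounds before the noise term can dominate. For large $N$, Corollary 1 lowers this to $\sqrt Q$ and matches accelerated minibatch SGD [24] up to logarithms. On exact problems, two-pool weighting also beats the silver schedule once $N\ge Q^{0.22}$ and $Q$ is large.

For a fixed matrix, any acceleration brings some sensitivity to statistical diversity. Suppose $Wa=a$ and consensus at $x^*$ is a fixed point for all values of the local gradients $\nabla f_i(x^*)$. Then $Wb=0$ whenever $\mathbf 1^\top b=0$. So $W$ is a reset, and `SGAP` is minibatch SGD.

**Remark 1.** On exact problems, Theorem 2 with $k=1$ needs only $O(N)$ links. With fixed roles, all probes hold the same data. Each probe can therefore move its weights for the other probes to its own self-loop without changing any iterate.

### C. Optimization Performance of Overshoot Weighting

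Let $P_n$ be the polynomial (4) of one $n$-epoch, before the perturbation (3). Write $\lambda=h/L=\sin^2\psi$ with $\psi\in(0,\pi/2]$.

**Lemma 3.** *We have $|P_n(h)|\le1-\lambda$. If $\lambda\ge b_1$, then also*
$$|P_n(h)|\le1-\tfrac13(1-b_1/\lambda)^m\sin^{2m}(n\psi).$$

*Proof.* Expand (4) according to the round in which a contribution passes from a heavy node to a light node. This gives $P_n=(1-\lambda)(M+R)$, where
$$M=\omega b_1\prod_{l=1}^{mn}\Big(1-\frac\lambda{b_l}\Big),$$
$$R=\sum_{j=2}^{mn}\omega(b_j-b_{j-1})\prod_{l<j}\Big(1-\frac\lambda{B_l}\Big)\prod_{l\ge j}\Big(1-\frac\lambda{b_l}\Big)+(1-\omega b_{mn})\prod_{l=1}^{mn}\Big(1-\frac\lambda{B_l}\Big).$$
For odd $n$, the classical product formula reads
$$\prod_{l=1}^{(n-1)/2}\Big(1-\frac\lambda{\lambda_l}\Big)=\frac{\sin n\psi}{n\sin\psi}\in[-1,1].\tag{5}$$

We first bound $R$. Each factor $1-\lambda/B_l$ lies in $[0,1]$. If $b_j>b_{j-1}$, the product over $l\ge j$ is the $2m$-th power of a tail of (5). Such a tail has modulus at most one. This is clear if all its factors do. Otherwise it contains some $\lambda_l<\lambda/2$. Then every omitted factor has modulus greater than one, so the tail is bounded in modulus by the full product. Summing the coefficients gives
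$$0\le R\le1-\omega b_1.$$

If $\lambda\le b_1$, then $0\le M\le\omega b_1$. If $\lambda\ge b_1$, use (5), the identity $b_1^{m-1}n^{2m}=1$, and the fact that $m$ is odd:
$$M=-\omega\,(1-b_1/\lambda)^m\sin^{2m}(n\psi)\in[-1/2,0].$$
In both cases $-1/2\le M+R\le1$, which proves the first claim. The second follows from $\omega\ge1/3$. ∎

**Theorem 3.** *Let $N\ge2$ and let $m\ge3$ be odd. Overshoot weighting has period at most $6m\sqrt Q$, and its scalars lie in $[(9Q)^{-m/(m-1)},2]$. On every exact quadratic problem, each period multiplies $\|\bar x-x^*\|$ by at most $1-4^{-m-1}$.*

*Proof.* The bounds on the period and the scalars follow from $3^J<3\sqrt Q$.

Epochs begin and end in consensus, so the polynomial of a period is $\prod_{j=1}^JP_{3^j}$. By Lemma 3, every factor has modulus at most one on $[\mu,L]$. Fix $\lambda\in[1/Q,1]$. We show that some factor has modulus at most $1-4^{-m}/3$.

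If $\lambda\ge4^{-m}$, this follows from the first bound of Lemma 3. Otherwise $\psi<\pi/4$. Let $n=3^j$ be the least power of three with $n\psi>\pi/4$. Since $\psi\ge Q^{-1/2}$, we have $1\le j\le J$. Also $n\psi\le3\pi/4$, so
$$n^2\lambda\ge\sin^2(n\psi)\ge1/2.$$
Hence $n^2\ge4^{m-1}$ and $b_1\le n^{-2}/4\le\lambda/2$. The second bound of Lemma 3 gives $|P_n(h)|\le1-4^{-m}/3$.

Under (3), the polynomial of a period depends continuously on $\varepsilon$, uniformly on $[\mu,L]$. For small $\varepsilon$, its modulus there is at most $1-4^{-m-1}$. ∎

### D. The Optimal Speed-Up

**Definition 2.** *Let $0<\alpha\le1\le A\le N$. Let $T_\epsilon$ be the least $T$ for which some step size and some weighting method on the complete graph, with scalars in $[\alpha,A]$, guarantee*
$$\|\bar x^{(T)}-x^*\|\le\epsilon\|x^{(0)}-x^*\|$$
*on all exact problems satisfying Assumption 1, in every dimension. Define $T_\epsilon^{\rm quad}$ in the same way for quadratic problems.*

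**Theorem 4.** *Let $0<\epsilon\le1/Q$.*

*(a) If $A/\alpha\le Q/4$, or if $A\ge\min\{1/\alpha,\sqrt Q\}$, then both $T_\epsilon$ and $T_\epsilon^{\rm quad}$ are*
$$\Theta\left(\frac{Q}{\min\{A,\ 1/\alpha,\ \sqrt Q\}}\log\frac1\epsilon\right),$$
*with absolute constants.*

*(b) Fix $\nu>0$. If $A\ge2$ and $A/\alpha\ge64(9Q)^{1+\nu}$, then $T_\epsilon^{\rm quad}$ equals*
$$\frac{Q}{\min\{1/\alpha,\ \sqrt Q\}}\log\frac1\epsilon$$
*up to a factor $O_\nu(\log Q)$.*

*Proof.* The lower bounds follow from Theorem 1 and $T_\epsilon^{\rm quad}\le T_\epsilon$.

For the upper bound in (a), let $S=\min\{A,1/\alpha,\sqrt Q\}$. If $S<64$, use exact averaging with $\gamma=1/L$. Otherwise use two-pool weighting with fixed roles, $s=S/4$ and $k=\lfloor N/s\rfloor$. Its scalars lie in $[1/(4s),s]\subseteq[\alpha,A]$. Since $s^4\le\epsilon^{-2}$, Theorem 2 gives $T_\epsilon=O\big((Q/S)\log(1/\epsilon)\big)$.

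The upper bound in (b) is proved in Appendix B. ∎

Theorem 1 implies that the speed-up is always $O(\sqrt{A/\alpha})$. Theorem 4 shows that this is attained when $A=1/\alpha\le\sqrt Q$. Thus a speed-up of $S$ costs a skewness of order $S^2$.

For $A=2$ the transition is abrupt. Scalars bounded below by $8/Q$ permit only a constant speed-up. Scalars as small as $(9Q)^{-1-\nu}$ permit a speed-up of order $\sqrt Q$ on quadratics.

## VI. Conclusion

Exact averaging is not the fastest weighting for SGD on the Push-SUM protocol. Weights alone can supply Nesterov acceleration, and the range of the normalizing scalars determines how much. When their ratio is at most $Q/4$, one fixed matrix is optimal up to a constant among all adaptive weighting methods. Slightly above $Q$, periodic weights accelerate quadratics fully on two nodes.

Our results are theoretical, and the constants are not optimized. Three questions remain open. We do not know whether the speed-up of Theorem 4(b) is possible for non-quadratic functions, whether the diversity term of Theorem 2 is tight, or how much acceleration survives on graphs of bounded degree.

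## Appendix A. Proof of Theorem 2

By (1), the corrected parameters are equivariant under translation. We may therefore assume $x^*=0$ and $f(0)=0$. Fix $t\ge1$, omit the time index, and mark time $t+1$ by a superscript $+$.

Let $c_j=p_j-\theta/2$. It equals $0$ on fast anchors and $2\theta$ on probes. On slow anchors it equals some $c_{\mathcal S}\in[1-3\theta/2,1]$. Define
$$G=\frac\gamma N\sum_jg_j,\qquad D=\frac{2\gamma}{(1-\theta)N}\sum_jc_jg_j.$$

**Lemma 4.** *All fast anchors have a common corrected parameter $z$, and all other nodes have a common corrected parameter $u$. These vectors are determined before the current roles are drawn, and $\bar x=(u+z)/2$. If $r$ is defined by $u=(1-\theta)r+\theta\bar x$, then*
$$\bar x^+=\bar x-G,\qquad r^+=u-D.$$

*Proof.* At time 1 all nodes agree. By (2), the values at the next time are
$$u^+=\frac2N\sum_jp_j(a_jy_j-\gamma g_j),\qquad z^+=\frac2N\sum_j(1-p_j)(a_jy_j-\gamma g_j).$$
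They do not depend on the new roles, and their mean is $\bar x^+=\bar x-G$. The balance equation and $\frac2N\sum_{j\in\mathcal F}p_ja_j=\theta/2$ give
$$u^+=(1-\theta)u+\theta\bar x-\frac{2\gamma}N\sum_jp_jg_j=(1-\theta)(u-D)+\theta\bar x^+.\qquad∎$$

In the next two lemmas, expectations are over the current roles and samples, given the past. Put $g=\nabla f(u)$, $g'=\nabla f(z)$ and $\varphi=k/N\le\theta$.

**Lemma 5.** *We have $\mathbb EG=\gamma(1-\varphi)g+\gamma\varphi g'$ and $\mathbb ED=\eta g$, for a constant $\eta\in[4\theta\gamma,7\theta\gamma]$. Moreover,*
$$\operatorname{Var}G\le\frac{\gamma^2}{N^2}\big(N\sigma^2+4k\kappa^2\big),\qquad\operatorname{Var}D\le\frac{5\gamma^2}{N^2}\big(4\theta^2N\sigma^2+k(\sigma^2+\kappa^2)\big).$$

*Proof.* The means follow from the uniform choice of roles, with $\eta=\frac{2\gamma}{(1-\theta)N}\sum_jc_j$. Since $4\theta\le c_{\mathcal S}\le1$ and $k\le\theta N$, we have $2\theta N\le\sum_jc_j\le3\theta N$. This gives the range of $\eta$.

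Let $\zeta_j=\nabla f_j-\nabla f$, so that $\sum_j\zeta_j=0$. For a fixed $x$ and a uniformly random $k$-subset $I$,
$$\mathbb E\Big\|\sum_{j\in I}\zeta_j(x)\Big\|^2=\frac{k(N-k)}{N(N-1)}\sum_j\|\zeta_j(x)\|^2\le k\kappa^2.$$
The role-dependent errors in $\sum_jg_j$ and $\sum_jc_jg_j$ are, respectively,
$$\sum_{j\in\mathcal F}\big(\zeta_j(z)-\zeta_j(u)\big),\qquad(c_{\mathcal S}-2\theta)\sum_{j\in\mathcal S}\zeta_j(u)-2\theta\sum_{j\in\mathcal F}\zeta_j(u).$$
By the triangle inequality in $L^2$, their second moments are at most $4k\kappa^2$ and $k\kappa^2$. Both errors vanish if $\kappa=0$, so fixed roles are allowed in that case.

The sampling errors have mean zero given the roles. They add at most $N\sigma^2$ and $\sigma^2\sum_jc_j^2\le(4\theta^2N+k)\sigma^2$, respectively. Finally, $4/(1-\theta)^2\le5$. ∎

Define
$$\rho=\frac{\gamma\mu}4=\frac s{32Q},\qquad\Lambda=\frac{(1-\theta)\big(2\gamma(1-\varphi)-\eta\big)}{\theta(1-\rho)},$$
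$$V=\Lambda f(r)+\tfrac12\|\bar x\|^2+\tfrac12\|\bar x-r\|^2.$$
The hypotheses $16\le s\le\sqrt Q$ and the identity $\theta\gamma=1/(8L)$ give
$$\rho\le\frac\theta{32},\qquad\frac\gamma\theta\le\Lambda\le\frac{2\gamma}\theta=\frac{s^2}{4L},\qquad\eta\le\frac1L,\qquad\frac{\Lambda\eta}2\ge2\gamma^2.\tag{6}$$

**Lemma 6.** *We have $\mathbb EV^+\le(1-\rho)V+\Xi$, where*
$$\Xi=\frac{\gamma^2}{N^2}\big(5N\sigma^2+s^2k(\sigma^2+\kappa^2)\big).$$

*Proof.* Put $e=\bar x-u=(1-\theta)(\bar x-r)$ and $\bar G=\mathbb EG$. Then
$$z=\bar x+e=u+2e,\qquad u-r=\frac\theta{1-\theta}\,e,\qquad\bar x^+-r^+=e-G+D.$$
Let $U=\frac12\mathbb E\big(\|\bar x^+\|^2+\|\bar x^+-r^+\|^2\big)$ and $\Xi_1=\frac32\operatorname{Var}G+\operatorname{Var}D$. Expanding the squares gives
$$\begin{aligned}U&\le\tfrac12\|\bar x\|^2+\tfrac12\|e\|^2-\langle\bar G,z\rangle+\eta\langle g,e\rangle+\tfrac12\|\bar G\|^2+\tfrac12\|\bar G-\eta g\|^2+\Xi_1\\&\overset{(a)}\le\tfrac12\|\bar x\|^2+\tfrac12\|e\|^2-\gamma(1-\varphi)\langle g,u\rangle-\big(2\gamma(1-\varphi)-\eta\big)\langle g,e\rangle+2\gamma^2\|g\|^2+\Xi_1.\end{aligned}\tag{7}$$
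(a): Both $\|\bar G\|^2$ and $\|\bar G-\eta g\|^2$ are at most $2\gamma^2\|g\|^2+2\gamma^2\varphi^2\|g'\|^2$. The terms containing $g'$ have a nonpositive sum, because $\langle g',z\rangle\ge\|g'\|^2/L$ and $2\gamma\varphi\le1/L$.

Smoothness with $\eta\le1/L$, followed by convexity, gives
$$\begin{aligned}\mathbb Ef(r^+)&\le f(u)-\frac\eta2\|g\|^2+\frac L2\operatorname{Var}D\\&\le(1-\rho)\Big(f(r)+\frac\theta{1-\theta}\langle g,e\rangle\Big)+\rho f(u)-\frac\eta2\|g\|^2+\frac L2\operatorname{Var}D.\end{aligned}\tag{8}$$

Add $\Lambda$ times (8) to (7). The terms in $\langle g,e\rangle$ cancel by the definition of $\Lambda$. The coefficient of $\|g\|^2$ is nonpositive by (6). Since $1+\Lambda L/2\le s^2/7$, Lemma 5 bounds the variance terms by
$$\frac{\gamma^2}{N^2}\Big(\frac32N\sigma^2+6k\kappa^2+\frac{20}7N\sigma^2+\frac57s^2k(\sigma^2+\kappa^2)\Big)\le\Xi.$$
Therefore
$$\mathbb EV^+\le(1-\rho)\Lambda f(r)+\tfrac12\|\bar x\|^2+\tfrac12\|e\|^2+\rho\Lambda f(u)-\gamma(1-\varphi)\langle g,u\rangle+\Xi.$$

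Strong convexity gives $\langle g,u\rangle\ge f(u)+\frac\mu2\|u\|^2$. Also $1-\varphi\ge1/2$ and $\rho\Lambda\le\gamma/2$. Hence
$$\rho\Lambda f(u)-\gamma(1-\varphi)\langle g,u\rangle\le-\rho\|u\|^2\le-\frac\rho2\|\bar x\|^2+\rho\|e\|^2.$$
Finally,
$$(1+2\rho)\|e\|^2=(1+2\rho)(1-\theta)^2\|\bar x-r\|^2\le(1-\rho)\|\bar x-r\|^2.$$
These three bounds prove the lemma. ∎

**Main Proof of Theorem 2**

At time 1 we have $r=u=z=\bar x$, so $V^{(1)}\le\frac{s^2}7\|\bar x^{(1)}\|^2$. The first round is a minibatch step. By convexity and $\gamma L\ge1$,
$$\mathbb E\|\bar x^{(1)}\|^2\le(1+\gamma^2L^2)\|x^{(0)}\|^2+\frac{\gamma^2\sigma^2}N\le\frac{s^2}{32}R_0^2.$$
At every time $t\ge1$,
$$\max_i\|y_i\|^2\le\|u\|^2+\|z\|^2=2\|\bar x\|^2+2\|e\|^2\le4V.$$
Iterating Lemma 6 gives
$$\mathbb E\max_i\|y_i^{(T)}\|^2\le\frac{s^4}{56}R_0^2\,(1-\rho)^{T-1}+\frac{4\Xi}\rho.$$
Substituting $\rho$, $\Xi$ and $\gamma$ proves the theorem. ∎

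## Appendix B. Proof of the Upper Bound in Theorem 4(b)

If $A\ge\sqrt Q$, part (a) applies. Assume $A<\sqrt Q$. Then $1/\alpha>64\sqrt Q$, and we must show $T_\epsilon^{\rm quad}=O_\nu\big(\sqrt Q\,\log Q\,\log(1/\epsilon)\big)$.

Choose an odd $m\ge3$ with $1/(m-1)\le\nu$. If $A<64$, then $\alpha\le(9Q)^{-1-\nu}$ and Theorem 3 applies directly. Assume $A\ge64$.

*Two clusters.* By (1), an isolated cluster whose scalars have mean $c$ runs `SGAP` with scalars divided by $c$ and step size $\gamma/c$. Put
$$k=\lceil N/A\rceil,\qquad N'=N-8k\ge\frac{3N}4,\qquad s=\frac{N'}k\in[16,A],\qquad\gamma=\frac N{16kL}.$$
Form clusters of $8k$ and $N'$ nodes, and let the scalars of each cluster sum to $N/2$.

The first cluster has mean scalar $N/(16k)\in[A/32,A/16]$ and rescaled step size $1/L$. It runs overshoot weighting. Its scalars lie in $[\frac A{32}(9Q)^{-1-\nu},\,A/8]\subseteq[\alpha,A]$.

The second cluster has mean scalar $N/(2N')\in[1/2,2/3]$ and rescaled step size $s/(8L)$. It starts in consensus with the rescaled two-pool scalars, and it uses the fixed matrix (2) with parameters $N',k,s$. Its scalars lie in $[1/(8A),A]\subseteq[\alpha,A]$.

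*The second cluster does not increase the error.* Consider an eigenvalue $h$ of the Hessian. The matrix (2) does not depend on $\mu$. We may therefore apply Lemma 6 to $hx^2/2$ with strong convexity parameter $\min\{h,L/s^2\}$. After $t$ rounds, the squared error of the cluster average has been multiplied by at most $(1+\Lambda h)e^{-\rho t}$.

If $h\le L/s^2$, then $\Lambda h\le8s\rho$. Otherwise $\rho=1/(32s)$ and $1+\Lambda h\le s^2$. In both cases the factor is at most one for $t\ge64s\log s$.

*Combining the clusters.* Run both clusters for the least number of whole overshoot periods that lasts at least $64s\log s$ rounds. Replace the last matrix by a global reset to the starting scalars. This does not change the network average. The resulting cycle has at most
$$6m\sqrt Q+64s\log s=O_\nu(\sqrt Q\log Q)$$
rounds. It multiplies the error by at most $\frac12(1-4^{-m-1})+\frac12$. After a sufficiently small perturbation (3), all weights are positive and the factor is at most $1-4^{-m-2}$.

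One initial reset creates the starting scalars and multiplies the error by at most $A\le1/\epsilon$. Then $O_\nu(\log(1/\epsilon))$ cycles suffice. ∎

## References

[1] Y. Zhou, Y. Cheng, L. Xu, and E. Chen, "Adaptive weighting Push-SUM for decentralized optimization with statistical diversity," arXiv:2412.07252, 2024.

[2] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, 2015.

[3] M. Assran, N. Loizou, N. Ballas, and M. Rabbat, "Stochastic gradient push for distributed deep learning," *ICML*, 2019.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[5] Y. Dandi, A. Koloskova, M. Jaggi, and S. U. Stich, "Data-heterogeneity-aware mixing for decentralized learning," arXiv:2204.06477, 2022.

[6] B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie, and A.-M. Kermarrec, "Refined convergence and topology learning for decentralized SGD with heterogeneous data," arXiv:2204.04452, 2022.

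[7] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," arXiv:2206.03093, 2022.

[8] L. Liang, X. Huang, R. Xin, and K. Yuan, "Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm," arXiv:2312.04928, 2023.

[9] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," arXiv:1705.09056, 2017.

[10] Z. Chen, Z. Wang, and Y. Wang, "Accelerating optimization and machine learning through decentralization," arXiv:2604.19518, 2026.

[11] Z. Song, L. Shi, S. Pu, and M. Yan, "Provably accelerated decentralized gradient methods over unbalanced directed graphs," *SIAM J. Optim.*, 2024.

[12] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule," *J. ACM*, 2025.

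[13] K. Liu and Y. Ye, "Silver rate is (almost) optimal for gradient descent: The strongly convex case," arXiv:2609.26873, 2026.

[14] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100, 2026.

[15] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] Z. Allen-Zhu and L. Orecchia, "Linear coupling: An ultimate unification of gradient and mirror descent," *ITCS*, 2017.

[18] M. Even et al., "A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip," *NeurIPS*, 2021.

[19] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, "Asynchrony begets momentum, with an application to deep learning," *Allerton*, 2016.

[20] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, 1953.

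[21] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, 1992.

[22] S. Friedland and S. Karlin, "Some inequalities for the spectral radius of non-negative matrices and applications," *Duke Math. J.*, 1975.

[23] S. U. Stich, "Unified optimal analysis of the (stochastic) gradient method," arXiv:1907.04232, 2019.

[24] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: Shrinking procedures and optimal algorithms," *SIAM J. Optim.*, 2013.
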